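\documentclass[a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\Ff}{{\mathbb F}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\spn}[1]{\langle #1 \rangle}

\title{On Ihringer's Classification of the Largest\\
$(4,2)$-MSR Subspace Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A set of $2$-spaces of $\Ff^4$ is a $(4,2)$-MSR subspace family if each
  member is sent to a complement of itself by an invertible linear map
  which fixes all the other members. Ihringer proved that over a finite
  field such a family has at most six members, and he determined the
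  families with exactly six. We give a short proof by linear algebra with
  $2 \times 2$ matrices. It is self-contained, needs no computer, and works
  over every field.
\end{abstract}

\section{Introduction}

When a node of a distributed storage system fails, its content has to be
rebuilt from the other nodes. \textit{Minimum storage regenerating (MSR)
codes} are the MDS codes for which this takes the least possible amount of
communication. Their length is controlled by certain configurations of
subspaces, see \cite{AG2021,TWB2014,WTB2012}. This note is about the
configurations which belong to codes with two parity nodes and four symbols
per node.

Let $\Ff$ be a field. Vectors are columns, $I$ is the identity matrix, and
$e_1, \ldots, e_4$ is the standard basis of $\Ff^4$. Subspaces of dimension
$1$, $2$, and $3$ are \textit{points}, \textit{lines}, and \textit{planes}.
Two subspaces \textit{meet} if they share a nonzero vector, and are
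\textit{disjoint} otherwise.

A set $\{ S_1, \ldots, S_k \}$ of $m$-spaces of $\Ff^{2m}$ is a
\textit{$(2m,2)$-MSR subspace family} if there are
$g_1, \ldots, g_k \in \GL(2m, \Ff)$ with
\[
  g_i(S_i) \cap S_i = \{ 0 \} \text{ for all } i,
  \qquad
  g_i(S_j) = S_j \text{ for all } i \neq j.
\]
Scalars act trivially on subspaces, so one may equally take the $g_i$ in the
projective group. Two families are \textit{isomorphic} if an invertible
linear map takes one to the other.

For $m=2$, a construction of Wang, Tamo, and Bruck \cite{WTB2012} has six
members. Alrabiah and Guruswami \cite{AG2021} showed that it works whenever
$|\Ff| \geq 3$, and they proved an upper bound which is logarithmic in $m$.
For $m=2$ their method gives $k \leq 7$, see \cite[\S3.4]{Ih2023}. Ihringer
closed the gap in Theorem 1.1 of \cite{Ih2023}, which is the following
result for finite fields.

\begin{Theorem}\label{thm:main}
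  Over any field $\Ff$, a $(4,2)$-MSR subspace family has at most six
  members. A family with six members exists if and only if $|\Ff| \geq 3$,
  and every such family is isomorphic to
  \begin{align*}
    &\spn{e_1, e_3}, &&\spn{e_2, e_4}, &&\spn{e_1 {+} e_2, e_3 {+} e_4},\\
    &\spn{e_1, e_2}, &&\spn{e_3, e_4}, &&\spn{e_1 {+} e_3, e_2 {+} e_4}.
  \end{align*}
\end{Theorem}

The only earlier proof known to us is Ihringer's. It takes three pairwise
disjoint members and distinguishes the positions of a fourth one relative to
the hyperbolic quadric through them. Lines which miss the quadric are handled
with a lemma of Lavrauw and Zanella \cite{LZ2016} on normal rational curves,
and tangents and secants by constructing a fixed projective frame. Families
without three pairwise disjoint members are treated separately, and
$\Ff_2$ is left to a finite check, for instance by computer.

We keep Ihringer's plan of working in the stabilizer of three pairwise
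disjoint members, but we do not need any of these cases. The three members
exist by Ramsey's theorem for six vertices. One linear dependence then forces
the further members to lie on the quadric. That step uses the observation of
Goparaju, Tamo, and Calderbank \cite[proof of Theorem 2]{GTC2014} that the
identity and the $g_i$ are linearly independent. Everything needed for
Theorem \ref{thm:main} is proved below.

We close with the consequence for codes drawn in \cite{Ih2023}. An
\textit{$(n,k,\ell)$-MSR code} is a $k\ell$-dimensional subspace of
$(\Ff^\ell)^n$ such that a codeword is determined by any $k$ of its $n$
entries, and each of the first $k$ entries can be recovered linearly from
$\ell/(n-k)$ linear forms in each of the other $n-1$ entries. By Proposition
2 of \cite{AG2021}, a $(k+2,k,4)$-MSR code over $\Ff$ yields a $(4,2)$-MSR
subspace family over $\Ff$ with $k-1$ members. This gives

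\begin{Corollary}
  If a $(k+2,k,4)$-MSR code exists over some field, then $k \leq 7$.
\end{Corollary}

\section{Constructions}

We identify $\Ff^4$ with the space of $2 \times 2$ matrices by
\[
  a e_1 + b e_2 + c e_3 + d e_4 =
  \begin{pmatrix} a & b \\ c & d \end{pmatrix},
\]
and write $(x \mid y)$ for the matrix with columns $x$ and $y$. A point
$P = \spn{p}$ of $\Ff^2$ defines two lines of $\Ff^4$, one by prescribing the
direction of the rows and one by prescribing that of the columns:
\[
  R(P) = \{ x p^\T : x \in \Ff^2 \}, \qquad
  C(P) = \{ p x^\T : x \in \Ff^2 \}.
\]
For $P \neq Q$, the lines $C(P)$ and $C(Q)$ are disjoint. For
$A \in \GL(2, \Ff)$, we have
\begin{equation}\label{eq:action}
  A \cdot R(P) = R(P), \qquad A \cdot C(P) = C(AP).
\end{equation}
Let $P_1, P_2, P_3$ be the points spanned by $(1,0)^\T$, $(0,1)^\T$,
$(1,1)^\T$. Then the six lines in Theorem \ref{thm:main} are, in order,
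\begin{equation}\label{eq:six}
  R(P_1),\ R(P_2),\ R(P_3),\ C(P_1),\ C(P_2),\ C(P_3).
\end{equation}
In this notation the known construction \cite{AG2021,Ih2023,WTB2012} reads
as follows.

\begin{Example}\label{ex:six}
  Let $|\Ff| \geq 3$. For $i \in \{1,2,3\}$, choose $B_i \in \GL(2,\Ff)$
  which has the two points $P_j$, $j \neq i$, as eigenspaces for two
  different eigenvalues. Then $B_i P_i \neq P_i$. By \eqref{eq:action}, the
  map $X \mapsto B_i X$ sends $C(P_i)$ to a disjoint line and fixes the other
  five lines in \eqref{eq:six}. By transposition, $X \mapsto X B_i^\T$ does
  the same for $R(P_i)$. Hence, \eqref{eq:six} is a $(4,2)$-MSR subspace
  family.
\end{Example}

\section{Upper Bounds}

Throughout this section, $\{ S_1, \ldots, S_k \}$ is a $(4,2)$-MSR subspace
family with maps $g_1, \ldots, g_k$. We start by finding three pairwise
disjoint members. That no three members are concurrent or coplanar is also
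used in \cite{Ih2023}; compare \cite[Lemma 11]{TWB2014} and
\cite[Theorem 7]{GTC2014}. We combine it with the usual proof that a graph on
six vertices has a triangle or three independent vertices.

\begin{Lemma}\label{lem:triple}
  If $k \geq 6$, then three of the $S_i$ are pairwise disjoint.
\end{Lemma}
\begin{proof}
  Suppose that $S_1, S_2, S_3$ meet pairwise. Then $S_3$ contains the point
  $S_1 \cap S_2$ or lies in the plane $S_1 + S_2$. As $g_3$ fixes both, the
  lines $S_3$ and $g_3(S_3)$ share a point or lie in a common plane. Either
  way they meet, a contradiction. So among any three members two are
  disjoint.

  If $S_1$ meets three other members, then these three are therefore pairwise
  disjoint. Otherwise, $S_1$ is disjoint from three other members, and we
  take $S_1$ together with two disjoint ones among them.
\end{proof}

\subsection{The Segre Variety}

The lines $R(P)$ and $C(P)$ form the two rulings of the Segre variety
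$\det X = 0$. The next lemma is the classical normal form for three pairwise
disjoint lines.

\begin{Lemma}\label{lem:normal}
  Any three pairwise disjoint lines $L_1, L_2, L_3$ of $\Ff^4$ can be mapped
  to $R(P_1), R(P_2), R(P_3)$ by an element of $\GL(4,\Ff)$. An element of
  $\GL(4,\Ff)$ which fixes each $R(P_i)$ has the form $X \mapsto AX$ with
  $A \in \GL(2,\Ff)$.
\end{Lemma}
\begin{proof}
  As $\Ff^4 = L_1 \oplus L_2$, we can write a basis of $L_3$ as
  $f_1 + f_2$, $f_3 + f_4$ with $f_1, f_3 \in L_1$ and $f_2, f_4 \in L_2$.
  The projections of $L_3$ to $L_1$ and to $L_2$ are injective, so
  $f_1, \ldots, f_4$ is a basis of $\Ff^4$. Map $f_i$ to $e_i$.

  A linear map which fixes $R(P_1) = \{ (x \mid 0) \}$ and
  $R(P_2) = \{ (0 \mid y) \}$ has the form $(x \mid y) \mapsto (Ax \mid By)$.
  If it also fixes $R(P_3) = \{ (x \mid x) \}$, then $A = B$.
\end{proof}

\subsection{\texorpdfstring{Case $k \geq 6$}{Case k at least 6}}

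\begin{proof}[Proof of Theorem \ref{thm:main}]
  Example \ref{ex:six} shows existence for $|\Ff| \geq 3$. Now let $\Ff$ be
  arbitrary and $k \geq 6$. By Lemmas \ref{lem:triple} and \ref{lem:normal},
  we may assume that $S_i = R(P_i)$ for $i \leq 3$, and then $g_i(X) = A_i X$
  with $A_i \in \GL(2,\Ff)$ for $i \geq 4$.

  We claim that every $X \in S_4$ is singular. The matrices $X$, $A_5 X$,
  $A_6 X$ lie in the $2$-space $S_4$, so
  \[
    (aI + bA_5 + cA_6) X = 0
  \]
  for some $(a,b,c) \neq (0,0,0)$. If $X$ is invertible, then
  $aI + bA_5 + cA_6 = 0$. Here $b$ or $c$ is nonzero, say $c$. Then $A_6$ is
  a linear combination of $I$ and $A_5$, so $g_6$ maps $S_6$ into itself.
  This contradiction proves the claim.

  Thus, $S_4$ has a basis of rank one matrices $u_1 v_1^\T$, $u_2 v_2^\T$,
  and their sum
  \[
    u_1 v_1^\T + u_2 v_2^\T = (u_1 \mid u_2)(v_1 \mid v_2)^\T
  \]
  is singular too. So $\spn{u_1} = \spn{u_2}$ or $\spn{v_1} = \spn{v_2}$,
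  that is, $S_4 = C(\spn{u_1})$ or $S_4 = R(\spn{v_1})$. The latter is
  impossible, as $g_4$ fixes $R(\spn{v_1})$ by \eqref{eq:action}.

  The same argument applies to $S_5$ and $S_6$. Hence, $S_{3+i} = C(Q_i)$ for
  three distinct points $Q_1, Q_2, Q_3$ of $\Ff^2$. Write them as
  $\spn{w_1}$, $\spn{w_2}$, $\spn{w_1 + w_2}$, and multiply the whole family
  from the left by $(w_1 \mid w_2)^{-1}$. This fixes $S_1, S_2, S_3$ and
  conjugates the $A_i$, so we may assume that $Q_i = P_i$. Now
  $S_1, \ldots, S_6$ are the lines \eqref{eq:six}.

  By \eqref{eq:action}, $A_6$ fixes $P_1$ and $P_2$, but not $P_3$. So it is
  diagonal with two different nonzero diagonal entries, and $|\Ff| \geq 3$.
  If $k \geq 7$, then $A_7$ fixes $P_1$, $P_2$, and $P_3$. So it is scalar
  and $g_7$ fixes $S_7$, a contradiction. Hence, $k = 6$.
\end{proof}

\subsection{\texorpdfstring{Case $k = 5$}{Case k=5}}

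The proof is complete. We add an example which shows that, for
$|\Ff| \geq 3$, the hypothesis $k \geq 6$ in Lemma \ref{lem:triple} cannot be
weakened.

\begin{Example}\label{ex:pentagon}
  Let $\alpha \in \Ff \setminus \{0,1\}$. Let $v_1, \ldots, v_5$ span $\Ff^4$
  and have sum $0$, so that any four of them form a basis. Put
  $S_i = \spn{v_i, v_{i+1}}$ with indices modulo $5$. No three of these lines
  are pairwise disjoint. Define $g_5 \in \GL(4,\Ff)$ by
  \begin{align*}
    v_1 &\mapsto v_1 + (1-\alpha) v_2, & v_2 &\mapsto \alpha v_2,\\
    v_5 &\mapsto v_5 + (1-\alpha) v_4, & v_4 &\mapsto \alpha v_4.
  \end{align*}
  This map fixes $v_1 + v_2$ and $v_4 + v_5$, hence $v_3$. Therefore it fixes
  $S_1, \ldots, S_4$, while
  $S_5 + g_5(S_5) = \spn{v_1, v_2, v_4, v_5} = \Ff^4$. Conjugating $g_5$ by
  the powers of the linear map $v_i \mapsto v_{i+1}$ gives
  $g_1, \ldots, g_4$. So the five lines form a $(4,2)$-MSR subspace family.
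\end{Example}

Thus, the bound $4$ which Lemma 3.11 of \cite{Ih2023} states for families
without three pairwise disjoint members should read $5$. This is all that is
needed there for the main theorem.

\end{document}
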